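# PackPlan: The Complexity of Offline Packable Data Caching in the Cloud

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the offline optimum against which online packable caching algorithms are measured. Storage and transfer prices are homogeneous, and every item must always have a copy. A pair from a given set of packable pairs can be sent at any time, at a discount factor $\alpha\in(0,1)$, from a server that holds both items. The optimum for one item is known to be computable in polynomial time. We show that for every fixed rational $\alpha$ the problem is strongly NP-hard with just two items, when the number of servers is part of the input. If the packable pairs are those that reach a fixed minimum support in the whole request sequence, it has an approximation scheme that uses a linear number of arithmetic operations for fixed accuracy and discount. For arbitrary packable pairs we give a $(2-\alpha)$-approximation, *PackPlan*, and show that the ratio $1+c(1-\alpha)$ is NP-hard to achieve for an absolute constant $c>0$. Unless P = NP, the best polynomial-time ratio is therefore $1+\Theta(1-\alpha)$.

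## 1 Introduction

Cloud applications often need two data items together, such as a model and its dictionary, and one package can be cheaper to send than two separate items. Wu et al. [1] study this saving in a network of rented cache servers. Their online algorithm, PackCache, mines the frequently co-utilised pairs and sends such a pair at a discount from any server that has both items.

The benchmark for such an algorithm is the cheapest offline schedule. We ask whether this benchmark can be computed. There are two reasons to expect so. Without packing, the items are independent and each is solved by dynamic programming [3]. With packing and a server that keeps everything permanently, the problem is a weighted matching, as Section 4 shows.

However, the model of [1] has no permanent server. A package needs a source on which its two items are *together*, and the schedule has to pay for that source. We show that this requirement makes the problem hard even for a single pair. The minimum support of the miner, in turn, keeps the problem approximable to any accuracy.

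For the model of Section 3, our contributions are as follows.

- We give a polynomial-time $(2-\alpha)$-approximation for any number of items and any set of packable pairs (Theorem 1). The published guarantee for offline packing is $2/\alpha$ [2], and ignoring packing gives $1/\alpha$. At $\alpha=0.6$, these three ratios are $1.4$, $3.33$ and $1.67$.
- We give an efficient approximation scheme when the graph of packable pairs has components of bounded size. This covers every fixed minimum support (Theorem 2).
- We prove that two items on arbitrarily many servers make the problem strongly NP-hard, for every fixed rational $\alpha\in(0,1)$. So the scheme cannot be made exact or fully polynomial unless P = NP (Theorem 3).
- We prove that with unbounded components the ratio $1+c(1-\alpha)$ is NP-hard to achieve, even if all packable pairs share one item. The excess $1-\alpha$ in Theorem 1 is thus optimal up to a constant factor (Theorem 4).

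Section 2 reviews earlier work and Section 3 states the problem. Section 4 presents the algorithms and Section 5 the lower bounds. Section 6 concludes.

## 2 Related Work

Cost-driven caching has been studied both offline and online. Offline, Veeravalli [4] considered moving and caching one shared item for a known request sequence. Wang et al. [3] solved the homogeneous single-item problem exactly. Huang et al. [2] introduced packing and gave the DP_Greedy algorithm, with ratio $2/\alpha$ under their accounting of package costs. In the model used here, running [3] on each item already has ratio $1/\alpha$ (Observation 3), so we regard $1/\alpha$ as the bound to beat. We know of no earlier hardness result or approximation scheme for the homogeneous packable problem.

Online, Wu et al. [1] proposed PackCache, and Sarkar et al. [5] extended it to larger packages in a system with a permanent origin server. Zuo et al. studied single-item replication with predictions [6] and with unequal storage prices [7]. Block-aware caching [8] and file-bundle caching [9] also couple several items, but in capacity-limited caches where a source is always available. Our proofs use none of these online results.

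We borrow three techniques. Local decisions are made by weighted matching [10]. The approximation scheme uses the shifting method of Hochbaum and Maass [11]. The reduction is built on covering points by choosing one interval from each given pair, a type of problem shown to be hard by Arkin et al. [12]. The new step is to realise such a choice with two items under homogeneous prices, at every discount, and with a margin proportional to the saving from one package.

## 3 Problem Formulation

### 3.1 Problem Model

There are $m$ fully connected servers $s_1,\dots,s_m$, a set $D$ of $k$ items, and $n$ requests at distinct rational times in $[0,T]$. Each request names a server and one or two items, which that server must hold at that time. The horizon $T$ is the time of the last request, although subproblems below may have a later horizon. At time $0$, all items are on $s_1$ only.

The input also contains a set $F$ of *packable pairs*, which does not change over time. The *support* of a pair is the fraction of two-item requests that ask for it. Mining the whole sequence with minimum support $\gamma\in(0,1]$ gives the set $F_\gamma$ of pairs with support at least $\gamma$. Note that $|F_\gamma|\le 1/\gamma$.

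A *schedule* performs finitely many operations, at times of its choice:

- A *single transfer* copies one item from a server that holds it.
- A *package* copies both items of a pair in $F$ from a server that holds both.
- A *deletion* removes a copy, but never the last copy of an item.

A transfer may bring items that are not currently requested. If the destination already holds an item, the duplicate is discarded. At each instant, transfers are performed first, in some order, then requests are served, and then deletions are performed.

A *copy* is therefore a maximal closed interval, possibly a single point, during which a server holds an item. When we modify a schedule and two copies of an item on one server meet, we merge them.

### 3.2 Cost Model

As in [1], storing one item costs $\mu$ per unit time, a single transfer costs $\lambda$, and a package costs $2\alpha\lambda$. Items are stored unpacked, and deletions are free. We take $\alpha\in(0,1)$ rational and rescale time and cost so that $\lambda=\mu=1$. Put
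$$p=2\alpha,\qquad u=\min\{1,p\},\qquad \sigma=2u-p .$$
Here $u$ is the cheapest price of a transfer, and $\sigma$ is what one package saves over two such transfers. Checking $\alpha\le 1/2$ and $\alpha\ge1/2$ separately gives
$$0<\sigma\le u\le p<2u,\qquad u\ge\alpha,\qquad \sigma/u\ge 1-\alpha. \tag{1}$$

### 3.3 Problem Goal

The goal is a schedule of minimum cost, denoted $\mathrm{OPT}$, that serves all requests. The minimum exists: only finitely many orders of operations and requests are possible below a given cost, and for a fixed order the cost is linear in the operation times.

For a given schedule, $\mathrm{cost}_s$ is the cost of the storage on server $s$ plus that of the transfers into $s$. The total cost is $\sum_s\mathrm{cost}_s$.

## 4 An Offline $(2-\alpha)$-Approximation Algorithm

We first optimise each server as though a source were always available. Split every request into one *demand* per item, and write $t_d$ for the time of demand $d$. A *plan* for a server $s\ne s_1$ partitions its demands into options of three kinds.

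- **Keep$(d)$** is allowed if the item has an earlier demand on $s$. The item is held from its preceding demand until $t_d$, and the price is the length of this interval.
- **Fetch$(d)$** transfers the item at time $t_d$. The price is $u$ if the item belongs to a pair of $F$, and $1$ otherwise. When the price is below $1$, a package is sent and the partner is discarded.
- **Pack$(d,e)$** is allowed if the two items form a pair of $F$. With $t_d\le t_e$, a package is sent at $t_d$ and the item of $e$ is held until $t_e$. The price is $p+t_e-t_d$.

Let $\ell_s$ be the least price of a plan for $s$. Put $\ell_{s_1}=0$ and $L=\sum_s\ell_s$.

To compute $\ell_s$, let $\pi(d)$ be the lowest price of an allowed Keep$(d)$ or Fetch$(d)$. Give each allowed Pack$(d,e)$ the weight $\pi(d)+\pi(e)-p-|t_d-t_e|$. Then $\ell_s$ is $\sum_d\pi(d)$ minus the maximum weight of a matching.

We also use the following result of Wang et al. [3]: *for one item and homogeneous prices, an optimal schedule up to the last request can be computed in polynomial time.* Keeping one copy afterwards gives an optimal schedule up to $T$.

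**Algorithm 1 (PackPlan).**

1. Build the *home schedule*: keep all items on $s_1$ throughout, and execute a cheapest plan on every other server with $s_1$ as the source.
2. Build the *individual schedule*: serve each item optimally without packages.
3. Return the cheaper of the two.

### 4.1 Approximation Analysis

The storage interval paid for by a Keep or Pack option is called its *piece*. The *footprint* of an item $i$ in a plan consists of the times of its demands, its pieces, and the times of Fetch options for items paired with $i$ in $F$.

The first sentence of the next lemma is enough for the algorithms. The remainder is used in Section 5.

**Lemma 1.** *In every schedule, $\mathrm{cost}_s\ge\ell_s$ for every server $s$. Suppose that $s\ne s_1$ and $\mathrm{cost}_s<\ell_s+\eta$, where $0<\eta\le u$. Then $s$ has a plan of price less than $\ell_s+\eta$ with the following properties.*

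*(a) The transfers into $s$ correspond one-to-one to the Fetch and Pack options. Each occurs in $(t-\eta,t]$, where $t$ is the earliest demand time of its option. A Pack option corresponds to a package of its two items.*

*(b) Whenever $s$ holds an item, the time is at distance less than $\eta$ from that item's footprint.*

*Proof.* The bound is trivial for $s_1$, so let $s\neq s_1$. Every copy on $s$ is created by a transfer. If a demand $d$ is not the first one in its copy, use Keep$(d)$. Group the remaining demands by the transfer that created their copies. A group of one becomes a Fetch, and a group of two becomes a Pack. Call this plan $P$.

The piece for a demand lies in the copy serving it and ends at that demand. It starts no earlier than the preceding demand for the same item. Hence the schedule stores all pieces, and the pieces of one item have disjoint interiors. The transfer behind each option costs at least the transfer part of its price. Therefore
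$$\mathrm{cost}_s\ge \mathrm{price}(P)+W+u\nu,$$
where $W$ is the storage outside pieces and $\nu$ counts the transfers that produce no option. This proves $\mathrm{cost}_s\ge \ell_s$.

Now assume $\mathrm{cost}_s<\ell_s+\eta$. Then $\mathrm{price}(P)<\ell_s+\eta$, $W<\eta$ and $\nu=0$. Between a transfer and the earliest demand of its option, the demanded item is stored outside pieces. This proves (a).

For (b), first take a copy that contains a demand. If one of its points were at distance at least $\eta$ from the footprint, the storage between that point and the demand would contribute at least $\eta$ to $W$.

A copy without a demand lies wholly outside pieces, so its length is less than $\eta$. It was created by the transfer of a Fetch option for a partner item, demanded at some time $t$. By (a), the copy lies in $(t-\eta,t+\eta)$, and $t$ belongs to the footprint. ∎

Let $H$ be the storage cost of an optimal schedule. We obtain three observations.

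**Observation 1.** *$L\le\mathrm{OPT}$, and the home schedule costs at most $L+kT$.* By Lemma 1, the home schedule is optimal among schedules in which $s_1$ keeps every item throughout.

**Observation 2.** *$H\ge kT$,* because every item always has a copy.

**Observation 3.** *The individual schedule costs at most $H+(\mathrm{OPT}-H)/\alpha$.* Indeed, each package of the optimal schedule can be replaced by two single transfers.

**Theorem 1.** *For every $\alpha\in(0,1)$ and every set $F$, PackPlan costs at most $(2-\alpha)\mathrm{OPT}$.*

*Proof.* The home schedule costs at most $\mathrm{OPT}+H$. The cheaper schedule costs no more than any weighted average of the two, and hence at most
$$(1-\alpha)(\mathrm{OPT}+H)+\alpha\Big(H+\frac{\mathrm{OPT}-H}{\alpha}\Big)=(2-\alpha)\mathrm{OPT}.\qquad ∎$$

### 4.2 An Approximation Scheme under a Minimum Support

Let $\kappa$ be the size of the largest connected component of the graph $(D,F)$. If $F=F_\gamma$, then $\kappa\le 1+1/\gamma$.

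**Theorem 2.** *For every $\varepsilon>0$, a schedule of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed with $f(\kappa,\alpha,\varepsilon)\cdot(n+m+k)$ arithmetic operations, for a computable function $f$.*

*Proof.* Different components are independent, so we treat one component and assume $k\le\kappa$. If all its requests are on $s_1$, keeping the items there is optimal. Otherwise $\mathrm{OPT}\ge\alpha$. Take $\varepsilon\le1$ rational and put
$$\delta=\frac{\varepsilon\alpha}{k},\qquad q=\Big\lceil\frac1{\varepsilon\delta}\Big\rceil,\qquad B=q\delta,\qquad K=\Big\lceil\frac{kB}{\varepsilon\alpha}\Big\rceil .$$

**Step 1: rounding.** Divide time into slots $[j\delta,(j+1)\delta)$, and extend the horizon to the end of the slot containing $T$. Call a schedule *slotted* if it operates only at slot boundaries and holds each requested item throughout the slot of the request.

In an optimal schedule, move each transfer to the start of its slot, preserving their order. Extend each copy to the end of its last slot. The result is feasible and slotted, and each copy grows by at most $2\delta$. A transfer costs at least $\alpha$ per copy created, so the number of copies is at most $k+\mathrm{OPT}/\alpha\le 2k\,\mathrm{OPT}/\alpha$. The new cost $C$ therefore satisfies
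$$C\le(1+4\varepsilon)\mathrm{OPT}.$$

**Step 2: cutting.** Let $Y_j$ be the set of server–item pairs that this schedule holds throughout slot $j$. Then $|Y_j|\ge k$ and $\delta\sum_j|Y_j|\le C$.

For an offset $o\in\{0,\dots,q-1\}$, cut before every slot $j\ge1$ with $j\equiv o\pmod q$. This gives blocks of length at most $B$. By averaging, some offset satisfies
$$\sum_{\text{cuts } j}|Y_j|\le C/B\le\varepsilon C .$$

Regard each block as a separate instance that starts with all items on $s_1$. A block beginning at a cut $j$ can create $Y_j$ with at most $|Y_j|$ single transfers and then follow the rounded schedule. For the good offset, the slotted optima of the blocks thus sum to at most $(1+\varepsilon)C$.

Conversely, any block schedules can be joined by returning all items to $s_1$ at each cut. This costs at most $k\le|Y_j|$ at cut $j$, and so at most $\varepsilon C$ in total.

**Step 3: solving a block.** Call a server other than $s_1$ *active* if it has a request in the block.

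*Case 1: at least $K$ servers are active.* The block's value of $L$ is at least $K\alpha\ge kB/\varepsilon$. By Observation 1, its home schedule costs at most $L+kB\le(1+\varepsilon)L$. This is at most $1+\varepsilon$ times its slotted optimum.

*Case 2: fewer than $K$ servers are active.* Holding every item on $s_1$ and on all active servers costs at most $kB+Kk(1+B)$. Every transfer costs at least $\alpha$. So the number of transfers in an optimal slotted schedule, and hence the number of servers it uses, is bounded in terms of $k,\alpha,\varepsilon$. Servers other than $s_1$ without requests are interchangeable. A demand matters only through its server, item and slot. Exhaustive search therefore finds the slotted optimum in a number of steps depending only on $k,\alpha,\varepsilon$.

We try all $q$ offsets, return the cheapest joined schedule, and truncate it at $T$. Its cost is at most
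$$\big((1+\varepsilon)^2+\varepsilon\big)(1+4\varepsilon)\mathrm{OPT}\le(1+24\varepsilon)\mathrm{OPT}.$$
Rescaling $\varepsilon$ gives the ratio. The operation count is verified in Section 4.3. ∎

### 4.3 Complexity Analysis

PackPlan solves weighted matching problems on at most $2n$ vertices in total and calls the single-item algorithm $k$ times. It therefore runs in polynomial time.

In Theorem 2, matching can be avoided. A plan operates only at the request times of its server. Its execution is a path in a layered graph with one layer per request and one node per subset of the component's at most $\kappa$ items. An arc pays for the storage and for the cheapest transfers from $s_1$ that serve the request and supply the next subset. A shortest path costs at most $\ell_s$ and is found with a number of operations linear in the server's requests, for fixed $\kappa$.

Blocks without requests need no operations, since the items stay on $s_1$. Each offset thus takes linear work, and the number of offsets is bounded in terms of $\kappa,\alpha,\varepsilon$.

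## 5 Hardness Analysis

The next two theorems limit how far Theorems 1 and 2 can be improved. In both, the number of servers is part of the input.

**Theorem 3.** *For every fixed rational $\alpha\in(0,1)$, computing $\mathrm{OPT}$ is strongly NP-hard for two items that form a packable pair of support $1$. This case has no fully polynomial approximation scheme unless P = NP.*

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every fixed rational $\alpha\in(0,1)$, it is NP-hard to approximate $\mathrm{OPT}$ within $1+c(1-\alpha)$ when the number of items is unbounded. This holds even if $(D,F)$ is a star.*

One construction proves both. It tests whether all servers can follow cheapest plans at once. *Relay* servers keep a pair together except during short holes. Each *switch* server has two cheapest plans, which bridge different holes.

We allow simultaneous requests until Section 5.4. Lemma 1 still applies, because no server will have two simultaneous demands for one item.

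### 5.1 The Construction

Feige [13] proved the following for 3-CNF formulas in which each variable occurs in exactly five clauses. For some constant $\theta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\theta$ fraction of the clauses.

We apply a standard transformation. Replace the five occurrences of each variable by five new variables, joined by a cycle of five implications. This multiplies the number of clauses by four and preserves satisfiability. An assignment violating $j$ new clauses yields one violating at most $5j$ old clauses, since each inconsistent cycle contains a violated implication. After renaming literals, every variable occurs twice positively and once negatively.

We thus start from such a formula with $N$ variables and $M=4N/3$ clauses. Either it is satisfiable, or every assignment violates at least $\varepsilon_0M$ clauses, where $\varepsilon_0=\theta/20$.

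**Times.** For an integer $Q$ chosen below, put
$$T=2u,\qquad \Delta=\frac{\sigma}{20},\qquad \omega=\frac{\Delta}{4Q},\qquad \eta=\frac\omega2 .$$
The *early zone* is $[0,\Delta]$, and the *late zone* is $[u-\sigma/4,\;u-\sigma/4+\Delta]$. They are at least $7\sigma/10$ apart.

In a zone starting at time $o$, position $j\in\{1,\dots,Q\}$ has the *checkpoint* $\tau=o+(4j-1)\omega$ and the *hole* $(\tau-\omega,\tau)$. The *window* over positions $j,\dots,j'$ is
$$[\,o+(4j-3)\omega,\;o+4j'\omega\,].$$
It contains the holes and checkpoints of these positions. The definitions give the following property.

> **Separation.** A checkpoint at distance less than $2\omega$ from a window belongs to one of its positions. Every checkpoint is at distance at least $2\omega$ from the left endpoint of every window.

**Items.** There is a central item $a$. Each variable $v$ has an item $b_v$ and two consecutive holes in the early zone. Each clause $C$ has an item $b_C$ and one hole in the late zone. The packable pairs are $\{a,b\}$ for all items $b\ne a$. We use two layouts.

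- *Two-item layout.* All $b_v$ and $b_C$ are the same item $b$. We take $Q=2N$ and place all holes at different positions.
- *Star layout.* All $b_v$ and $b_C$ are different. We take $Q=2$. Every variable uses early positions 1 and 2, and every clause uses late position 1.

In both layouts, a hole is identified by its item and its checkpoint.

**Relays.** For each item $b\neq a$, remove its holes from $[0,T]$. Each remaining closed interval $[l,r]$ gets a new server, called a relay. It requests $\{a,b\}$ at equally spaced times from $l$ to $r$, including both ends, with spacing $h\le u/4$. Nine requests suffice.

**Switches.** A switch is a new server specified by an early window $[x,x']$ with an item $b^1$, and a late window $[y,y']$ with an item $b^2$. Put $g=y-x$ and $z=y+g+u-p$. Its requests are:

| Time | $x$ | $x'$ | $y$ | $y'$ | $z$ |
|---|---|---|---|---|---|
| Items | $a,\,b^1$ | $b^1$ | $a$ | $a$ | $b^2$ |

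The positions of the zones give
$$u-\tfrac{3\sigma}{10}\le g\le u-\tfrac{\sigma}{5},\qquad 2g-p\ge\tfrac{2\sigma}{5},\qquad \tfrac{7\sigma}{10}\le z-y\le\tfrac{4\sigma}{5}. \tag{2}$$
In particular, $z<T$, and $z$ is more than $2\omega$ beyond the late zone.

Each variable $v$ has three switches, one per occurrence. For an occurrence in clause $C$, take $b^1=b_v$ and $b^2=b_C$, and let the late window be the one over the hole of $C$. The switch of the negative occurrence is the *main* switch, and its early window spans both holes of $v$. For $i=1,2$, the switch of the $i$-th positive occurrence has its early window over the $i$-th hole of $v$ only.

The only other server is $s_1$, which has no requests.

### 5.2 Cheapest Plans

**Lemma 2.** *A relay has one cheapest plan: it packs its first request and keeps both items throughout $[l,r]$. A switch has exactly two cheapest plans, whose footprints are as follows (the last two columns are united if $b^1=b^2$).*

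| Plan | $a$ | $b^1$ | $b^2$ |
|---|---|---|---|
| early | $[x,y']\cup\{z\}$ | $[x,x']$ | $\{z\}$ |
| late | $\{x\}\cup[y,y']$ | $[x,x']$ | $[y,z]$ |

*In these plans, items that the server does not request have empty footprints. Every other plan of a relay or switch $s$ has price at least $\ell_s+\sigma/5$. Moreover, $\ell_s\le6u$.*

*Proof.* We assign a value to each demand. The *slack* of an option is its price minus the values of its demands. The price of a plan is then the total value plus the sum of its slacks. We show that each slack is either zero or at least $\sigma/5$.

**Relay.** Give the first two demands the value $p/2$ each, and all others the value $h$. The Pack of the first request and all Keep options have zero slack. Every Fetch has slack at least $u-p/2=\sigma/2$. Every other Pack has slack at least $p/2-h\ge p/4\ge\sigma/4$. So the stated plan is the only one without slack, and $\ell_s=p+2(r-l)\le 6u$.

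**Switch.** Let $w_1=x'-x$ and $w_2=y'-y$, both at most $\sigma/20$. Give the demands for $a$ at $x,y,y'$ the values $p/2,\ g,\ w_2$. Give the other demands, at $x,x',z$, the values $p/2,\ w_1,\ u$.

The Fetch at $z$ has zero slack. By (1) and (2), every other Fetch has slack at least $\sigma/5$.

The Keep options at $x',y,y'$ have zero slack. A Keep at $z$ exists only if $b^1=b^2$, and its slack is $2g-p-w_1\ge7\sigma/20$.

The slacks of the nine Pack options are:

| | $b^1$ at $x$ | $b^1$ at $x'$ | $b^2$ at $z$ |
|---|---|---|---|
| $a$ at $x$ | $0$ | $p/2$ | $2g-p/2$ |
| $a$ at $y$ | $p/2$ | $p-2w_1$ | $0$ |
| $a$ at $y'$ | $p/2+g$ | $p+g-2w_1$ | $g-2w_2$ |

Since $p\ge\sigma$, $2g>p$ and $g\ge7\sigma/10$, each nonzero entry is at least $\sigma/2$.

A plan without slack must therefore pack the request at $x$ and use Keep at $x'$ and $y'$. It has two choices for the remaining demands. The early plan uses Keep at $y$ and Fetch at $z$. The late plan packs these two demands together. The footprints follow, because $a$ is the only partner of $b^2$. Finally, $\ell_s=p+w_1+g+w_2+u\le6u$. ∎

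Under the early plan, the switch holds $a$ and $b^1$ throughout its early window. We say that it *covers* the holes of $b^1$ in that window. Under the late plan it holds $a$ and $b^2$ throughout its late window, and covers the hole of $b^2$ there.

### 5.3 Schedules and Assignments

**Lemma 3.** *If the formula is satisfiable, then $\mathrm{OPT}=L$.*

*Proof.* Fix a satisfying assignment. Give a switch the late plan if its literal is true, and the early plan otherwise. Every clause hole is covered. The holes of a true variable are covered by its main switch, and those of a false variable by its other two switches.

Fix an item $b\ne a$. Its relay intervals and the windows covering its holes are finitely many closed intervals with union $[0,T]$. Hence every $t\in(0,T]$ satisfies $l<t\le r$ for one of these intervals $[l,r]$. The corresponding server holds both $a$ and $b$ at $t$ and obtained them strictly earlier. It can supply any planned transfer of $b$ or $\{a,b\}$ at time $t$.

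At time $0$, the source is $s_1$, which then deletes its copies. By induction over time, all plans can be executed together and no item is lost. The cost is at most $L$, and Lemma 1 gives equality. ∎

For the converse, fix any schedule and write its cost as $L+E$. Then $E=\sum_s(\mathrm{cost}_s-\ell_s)$, and all terms are nonnegative.

Call a relay or switch $s$ *clean* if $\mathrm{cost}_s<\ell_s+\eta$, and *dirty* otherwise. Since $\eta<\sigma/5$, the plan that Lemma 1 gives for a clean server is one of those in Lemma 2. Call an item $b\ne a$ *spoiled* if a dirty server ever holds it, or if $s_1$ holds it at some time $t\ge\eta$.

**Lemma 4.** *Every hole of an unspoiled item is covered by the plan of a clean switch.*

*Proof.* Let $b$ be the item and $\tau$ the checkpoint. The relay of $b$ starting at $\tau$ holds $b$, so it is clean. By Lemmas 1 and 2, its only incoming transfer is a package $\{a,b\}$ at a time $t\in(\tau-\eta,\tau]$. The source $s$ is a different server that holds both items at $t$.

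Since $t>3\omega-\eta>\eta$ and $b$ is unspoiled, $s$ is not $s_1$ and is clean. By Lemma 1(b), $\tau$ is at distance less than $2\eta=\omega$ from the footprints of both $a$ and $b$ on $s$.

The other relay intervals of $b$ are at distance at least $\omega$ from $\tau$. On relays of other items, the footprint of $b$ is empty. So $s$ is a switch.

*Case 1: $s$ has the early plan.* The checkpoint is not within $\omega$ of $z$. Hence $b=b^1$, and $\tau$ is within $\omega$ of $[x,x']$. By separation, the hole lies in this window.

*Case 2: $s$ has the late plan.* By separation, $\tau$ is not within $\omega$ of $x$. The footprint of $a$ then puts $\tau$ within $\omega$ of $[y,y']$, so the hole lies in this window. As $[x,x']$ is in the other zone, the footprint of $b$ forces $b=b^2$. ∎

Define an assignment by making $v$ true exactly when its main switch is clean and has the early plan.

**Lemma 5.** *If $b_C$ and the items of all variables in a clause $C$ are unspoiled, this assignment satisfies $C$.*

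*Proof.* By Lemma 4, the switch of some literal of $C$ is clean and has the late plan. If the literal is $\neg v$, this is the main switch of $v$, so $v$ is false.

Otherwise the literal is the $i$-th positive occurrence of some $v$. Its switch does not cover the $i$-th hole of $v$. The only other switch that can cover that hole is the main switch of $v$. By Lemma 4, the main switch is clean and has the early plan, so $v$ is true. ∎

### 5.4 Proofs of the Theorems

We first remove simultaneous requests. For $\zeta>0$, sort the requests by time and delay the $j$-th by $(j-1)\zeta/n$. The times become distinct, and the new optimum $\mathrm{OPT}'$ satisfies
$$|\mathrm{OPT}'-\mathrm{OPT}|\le(2n+k)\zeta. \tag{3}$$

Indeed, an original schedule serves the delayed instance if we hold each demanded item for at most $\zeta$ longer and extend one copy of each item to the new horizon. Conversely, run a schedule for the delayed instance $\zeta$ earlier, moving all operations before time $\zeta$ to time $0$. Each demanded item is then held at most $\zeta$ before its original demand, and the same extensions make the schedule feasible.

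*Proof of Theorem 3.* Use the two-item layout. If $E<\eta$, every relay and switch is clean. Also, $s_1$ cannot hold $b$ at a time $t\ge\eta$, since that requires storage cost at least $\eta$ or a transfer of cost at least $u$. So $b$ is unspoiled, and the formula is satisfiable by Lemma 5.

Thus $\mathrm{OPT}=L$ for satisfiable formulas, and $\mathrm{OPT}\ge L+\eta$ otherwise. Apply (3) with $\zeta=\eta/(4(2n+k))$. The two cases become
$$\mathrm{OPT}'\le L+\eta/4\qquad\text{and}\qquad\mathrm{OPT}'\ge L+3\eta/4.$$

The instance has $O(N)$ servers and requests. For fixed $\alpha$, all times are at most $3$ and have a common denominator polynomial in $N$. This proves strong NP-hardness. Since $\eta/L$ is at least inverse polynomial, a fully polynomial approximation scheme would also separate the two cases. All two-item requests ask for $\{a,b\}$, so this pair has support $1$. ∎

The first request of this instance is itself a pair request. Theorem 3 therefore also holds if packable pairs are mined from the history seen so far, as PackCache does.

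*Proof of Theorem 4.* Use the star layout, where $\eta=\sigma/320$. There are $3N$ switches and $3N+2M$ relays, at most $8M$ in total. Lemma 2 gives $L\le48uM$.

We bound the number of spoiled items. A transfer carries at most one item other than $a$. A dirty server with excess $E_s=\mathrm{cost}_s-\ell_s\ge\eta$ therefore spoils at most
$$\frac{\mathrm{cost}_s}{u}\le 6+\frac{E_s}{u}\le\frac{7E_s}{\eta}$$
items. Each item spoiled by $s_1$ contributes at least $\eta$ to $\mathrm{cost}_{s_1}$, through its own storage or its own transfer. Hence at most $7E/\eta$ items are spoiled.

Each item other than $a$ is associated with at most three clauses. By Lemma 5, some assignment violates at most $21E/\eta$ clauses. If every assignment violates at least $\varepsilon_0M$ clauses, it follows that
$$\mathrm{OPT}\ge L+G,\qquad G=\frac{\varepsilon_0M\eta}{21}=\frac{\varepsilon_0M\sigma}{6720}.$$
For satisfiable formulas, $\mathrm{OPT}=L$.

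Choose a rational $\zeta$ of polynomial bit length with $(2n+k)\zeta\le G/4$. By (3) and (1), the ratio between the two cases is at least
$$\frac{L+3G/4}{L+G/4}\ \ge\ 1+\frac{G}{98\,uM}\ >\ 1+10^{-6}\varepsilon_0\,\frac{\sigma}{u}\ \ge\ 1+10^{-6}\varepsilon_0(1-\alpha).$$
Take $c=10^{-6}\varepsilon_0$. ∎

## 6 Conclusion

We studied the offline optimum of homogeneous packable caching, in which a package must leave from a server holding both items. With a permanent source, the problem is a matching. Without one, a single pair makes it strongly NP-hard at every rational discount factor in $(0,1)$. A fixed minimum support over the whole sequence permits an efficient approximation scheme. For arbitrary packable pairs, the best polynomial-time ratio lies between $1+c(1-\alpha)$ and $2-\alpha$ unless P = NP. The constant $c$ from our reduction is small, and the exact ratio remains open.
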